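\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sort}[1]{{\downarrow}(#1)}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{No Linear or Smooth Readout Removes the Distortion of Sorting-Based Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cloud of $n$ unlabeled points in $\R^d$, $d\ge2$, can be encoded by sorting several of its one-dimensional projections. Dym, Wellershoff, Tsoukanis, Levy and Balan showed that this encoding, measured in the Frobenius norm, distorts the $2$-Wasserstein distance by a factor of order at least $\sqrt n$. In applications, however, the sorted values are passed through a linear map or a neural network, and for $n=2$ a linear map is known to bring the distortion arbitrarily close to the Euclidean optimum. We ask whether such a readout can remove the growth in $n$, and we prove that it cannot. For any directions, any linear map and any norm on its range, the distortion is at least $\sqrt n/20$. For the $1$-Wasserstein distance, a different argument gives a lower bound of order $\sqrt n/\log^5n$, and the exponent $1/2$ is optimal in every dimension. Both bounds apply to the Fourier sliced Wasserstein embedding. They also extend to networks of any size that combine sort pooling with differentiable equivariant layers, and to ReLU networks of this kind for almost all biases.
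\end{abstract}

\section{Introduction}

Let $S_n$ permute the rows of $X\in\R^{n\times d}$, so that an orbit is a \emph{cloud} of $n$ unlabeled points. Given $A\in\R^{d\times D}$ with columns $a_1,\dots,a_D$, the sorting embedding of \cite{BHS} is
\[
\beta_A(X):=\bigl(\sort{Xa_1}\ \cdots\ \sort{Xa_D}\bigr)\in\R^{n\times D},
\]
where $\sort{\cdot}$ arranges the entries of a vector from smallest to largest. To compare clouds by means of this map, one makes three choices:
\begin{enumerate}
\item \emph{The directions.} These are the columns of $A$.
\item \emph{The readout.} This is a map applied to $\beta_A(X)$. When it is a linear map $L$, we write $\beta_{A,L}:=L\circ\beta_A$.
\item \emph{The norm} in which the outputs are compared.
\end{enumerate}
Dym, Wellershoff, Tsoukanis, Levy and Balan \cite{DWTLB} proved that the first choice cannot bring the distortion below order $\sqrt n$, if there is no readout and the norm is the Frobenius norm. Many sorting-based embeddings do have a readout. Examples are the map $\delta_{A,B}(X)=(b_k^\top\sort{Xa_k})_{k=1}^D$ of \cite{DG}, the Fourier sliced Wasserstein (FSW) embedding \cite{AD} on $n$-point clouds, and featurewise sort pooling \cite{ZHP}, all of which have the form $\beta_{A,L}$. In \cite{DWTLB}, the purpose of $L$ is to reduce the dimension without making the distortion much worse. We ask the opposite question:
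\begin{quote}
\emph{Can a well-chosen readout make the distortion substantially smaller than $\sqrt n$?}
\end{quote}

There is reason to hope so. The lower bound of \cite{DWTLB} comes from two distant clouds whose images are close, and a linear map is free to stretch the difference of those images. Moreover, as we recall below, the readout provably helps when $n=2$. Nevertheless, the answer is negative. The image of $\beta_A$ satisfies linear relations which force every $L$ that stretches a certain short difference to stretch long differences too.

\subsection{Notation}

Throughout, $n,d\ge2$ and $1\le p\le\infty$. We put $[n]=\{1,\dots,n\}$, write $|x|$ for the Euclidean norm and $\one\in\R^n$ for the vector of ones, and let $\chi[P]$ be $1$ if $P$ is true and $0$ otherwise. For real $x$, the fractional part is $\{x\}$ and the distance to the nearest integer is $\tn{x}$. The symbol $\lesssim$ hides a constant that depends only on its subscripts, if any. Piecewise linear functions are continuous and have finitely many pieces.

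For $V\in\R^{n\times d}$, let $\|V\|_p$ be the $\ell_p$ norm of the vector of Euclidean lengths of its rows. Then
\[
\dist_p(X,Y):=\min_{\sigma\in S_n}\|X-\sigma Y\|_p
\]
is $n^{1/p}$ times the $p$-Wasserstein distance between the empirical measures. The metric of \cite{DWTLB} is $\dist_2$. For a permutation-invariant map $\Phi$ into a real normed space, let $C_1,C_2$ be the best constants in
\begin{equation}\label{eq:bilip}
C_1\dist_p(X,Y)\le\|\Phi(X)-\Phi(Y)\|\le C_2\dist_p(X,Y).
\end{equation}
We write $\Lip_p(\Phi):=C_2$. The \emph{distortion} is $\kappa_p(\Phi):=C_2/C_1$, taken to be infinite if $C_1=0$ or $C_2=\infty$.

\subsection{Preliminaries and Roadmap}

Our question arises from the contrast between two known results.

\begin{theorem}[{\cite[Section~3]{DWTLB}}]\label{thm:source}
In the Frobenius norm, $\kappa_2(\beta_A)\gtrsim\sqrt n$ for every $A$, and $\kappa_2(\beta_A)\lesssim n^2$ for suitable $A$.
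\end{theorem}

When $n=2$, the map $\beta_A$ records the numbers $a_k^\top(x_1+x_2)$ and $|a_k^\top(x_1-x_2)|$. Results on real phase retrieval therefore translate as follows.

\begin{theorem}[{\cite{XXX} and \cite[Theorem~3(b)]{CIMW}}]
Let $n=2$. In the Frobenius norm, $\kappa_2(\beta_A)\ge\sqrt{\pi/(\pi-2)}\approx1.66$ for every $A$. The infimum of $\kappa_2(\beta_{A,L})$ over all $A$ and all linear $L$ with Euclidean range is $\sqrt2$, which no embedding into Hilbert space improves.
\end{theorem}

Neither theorem is used in our proofs. Section~\ref{sec:two} reduces the question to scalar readouts in the plane and answers it for $\dist_2$. That argument gives nothing for $\dist_1$, which is treated in Section~\ref{sec:one}. Section~\ref{sec:nets} passes from linear readouts to networks.

\subsection{Main Results}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}\hline
Metric & Lower bound for all $A$, $L$ and norms & Upper bound for some choice\\\hline
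$\dist_2$ & $\sqrt n/20$ (Thm.~\ref{thm:main}) & $O(n^2)$ (see \cite{DWTLB})\\\hline
$\dist_1$ & $\Omega(\sqrt n/\log^5n)$ (Thm.~\ref{thm:one}) & $n^{1/2+o(1)}$ (Prop.~\ref{prop:upper})\\\hline
\end{tabular}
\caption{Distortion of $\beta_{A,L}$. All bounds are uniform in $d\ge2$.}
\end{table}

\begin{enumerate}
\item Every linear readout into every normed space satisfies $\kappa_p(\beta_{A,L})\ge n^{1-1/p}/20$ (Theorem~\ref{thm:main}). For $p=2$ this contains the lower bound of Theorem~\ref{thm:source} and extends it to $\delta_{A,B}$ and to the FSW embedding, whose distortion is among the open questions of \cite{DWTLB}.
\item Every linear readout also satisfies $\kappa_p(\beta_{A,L})\gtrsim n^{1/p-1/2}/\log^5n$ (Theorem~\ref{thm:one}). Hence the distortion is at least $n^{1/4-o(1)}$ for every $p$. For $p=1$, the optimal distortion is $n^{1/2+o(1)}$.
\item The same lower bounds hold for all networks built from sorting layers and differentiable equivariant layers, regardless of width and depth (Theorem~\ref{thm:nets}).
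\end{enumerate}

\subsection{Related Work}

\paragraph{Linear readouts}
An orbit-separating $\beta_{A,L}$ is always bi-Lipschitz \cite{BTW}. The use of $L$ to lower the distortion is due to Cahill, Iverson, Mixon and Willey \cite{CIMW}, who ask whether linear images of max filter banks always approach the Euclidean optimum. The coordinates of sorting embeddings span the same space as the max filters with rank-one templates. Our results do not cover general templates.

\paragraph{Metric obstructions}
Some obstructions hold for all embeddings into Hilbert space. For $\dist_2$ and $d\ge3$, the distortion must be unbounded in $n$ \cite{ANN}. For $\dist_1$ it is at least $\sqrt n$ by Enflo's theorem \cite{Enflo}, since the space contains an $n$-dimensional Hamming cube. No argument of this type can cover all norms, because every separable metric space embeds isometrically in $\ell_\infty$. For $\kappa_2(\beta_{A,L})$ we know of no earlier polynomial lower bound valid for all $L$, even with Euclidean range.

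\paragraph{Sliced Wasserstein distances}
The sliced and max-sliced distances correspond to particular norms on the sorted projections. Their sharp H\"older comparisons with Wasserstein distances are studied in \cite{BG,NWS,Zig}. Our test clouds have relatives in this literature. Hiding one moving point behind a curve of fixed points is the idea of \cite{DWTLB}. Discrepancy theory is used for sliced distances in \cite{NWS}, and the projective change of coordinates in Section~\ref{sec:one} is a discrete counterpart of the fanned oscillations in \cite{Zig}. The new task here is to bound the difference of the images in all norms simultaneously.

\section{Linear Readouts and the 2-Wasserstein Distance}\label{sec:two}

\subsection{Reduction to Scalar Readouts in the Plane}

Write $a(t):=(1,t)^\top$. Given a finite nonempty set of slopes $T\subset\R$, a \emph{$T$-functional} is a function on planar clouds of the form
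\[
f(X)=\sum_{t\in T}\sum_{j=1}^n b(t,j)\,\sort{Xa(t)}_j,\qquad X\in\R^{n\times2},
\]
with arbitrary real coefficients $b(t,j)$.

\begin{lemma}\label{lem:reduce}
For each $A\in\R^{d\times D}$ there is a set $T$ with the following property. Suppose that $X,Y\in\R^{n\times2}$ and $\varepsilon>0$ satisfy $|f(X)-f(Y)|\le\varepsilon$ for all $T$-functionals with $\Lip_p(f)\le1$. Then $\kappa_p(\beta_{A,L})\ge\dist_p(X,Y)/\varepsilon$ for every linear map $L$ into a normed space.
\end{lemma}

\begin{proof}
Restrict to clouds in a two-dimensional subspace, and replace each $a_k$ by its projection onto that subspace. Choose an orthonormal basis whose first vector is orthogonal to none of the nonzero $a_k$. Then $a_k=\lambda_ka(t_k)$ for real numbers $\lambda_k,t_k$. Let $T$ be the set of the $t_k$. The vector $\sort{Xa_k}$ is $\lambda_k$ times either $\sort{Xa(t_k)}$ or its reversal. Thus every linear functional of $\beta_A$ is a $T$-functional on these clouds.

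Let $\Phi=\beta_{A,L}$ satisfy \eqref{eq:bilip} with $C_1>0$. By the Hahn--Banach theorem, some functional $\ell$ of norm one has $\ell(\Phi(X)-\Phi(Y))=\|\Phi(X)-\Phi(Y)\|$. The hypothesis, applied to $f=\ell\circ\Phi/C_2$, gives $C_1\dist_p(X,Y)\le C_2\varepsilon$.
\end{proof}

We will use the condition $\Lip_p(f)\le1$ in the following way. Suppose that $Z$ has no ties, meaning that each vector $Za(t)$, $t\in T$, has distinct entries. Let $\pi_t(j)$ be the index of the $j$-th smallest entry. Differentiating $f$ at $Z$ in the direction of a matrix $V$ with rows $v_1,\dots,v_n$ gives
\begin{equation}\label{eq:grad}
\Bigl|\sum_{t\in T}\sum_{j=1}^n b(t,j)\,a(t)^\top v_{\pi_t(j)}\Bigr|\le\|V\|_p.
\end{equation}
To construct suitable $Z$, note that $t\mapsto a(t)^\top z$ is an arbitrary affine function. By choosing $z$, we can give it any pattern of strict signs on $T$ with at most one sign change.

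\subsection{Prefix and Suffix Reversals}

For a $T$-functional $f$ and $r\in[0,n]$, put
\[
\bar b(t):=\frac1n\sum_{j=1}^nb(t,j),\qquad
B(t,r):=\int_0^r\bigl(b(t,\lceil s\rceil)-\bar b(t)\bigr)\dd s.
\]
The next lemma is the key step. It rests on the fact that reversing a prefix of $(1,\dots,n)$ and reversing the complementary suffix produce two sequences whose sum is a step function.

\begin{lemma}\label{lem:reversal}
If $\Lip_p(f)\le1$, then for every monotone $r:T\to[0,n]$,
\[
\Bigl|\sum_{t\in T}\bar b(t)\,a(t)\Bigr|\le n^{1/p-1}
\qquad\text{and}\qquad
\Bigl|\sum_{t\in T}B(t,r(t))\,a(t)\Bigr|\le n^{1/p}.
\]
\end{lemma}

\begin{proof}
Let $v\in\R^2$ be a unit vector. Translating all rows by $v$ moves a cloud by at most $n^{1/p}$ and changes $f$ by $n\sum_t\bar b(t)a(t)^\top v$. This proves the first inequality.

For the second, assume first that $r$ takes integer values. Since $r$ is monotone, there are $z_1,\dots,z_n\in\R^2$ such that, for all $t\in T$,
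\[
a(t)^\top z_k<0\ \text{ if }k\le r(t),\qquad a(t)^\top z_k>0\ \text{ if }k>r(t).
\]
Let $R$ exceed all ratios of two of the numbers $|a(t)^\top z_k|$, and let $Z^\pm$ have rows $R^{\pm k}z_k$, $k\in[n]$. The absolute values of the projections increase strictly with $k$ for $Z^+$ and decrease strictly for $Z^-$. Writing $r=r(t)$, the sorting orders are therefore
\begin{align*}
\pi_t^+&=(r,r-1,\dots,1,\ r+1,r+2,\dots,n),\\
\pi_t^-&=(1,2,\dots,r,\ n,n-1,\dots,r+1).
\end{align*}
In particular,
\[
\pi_t^+(j)+\pi_t^-(j)=n+1+r-n\chi[j\le r].
\]
Let $V$ have rows $v_k=\frac1n\bigl(\frac{n+1}2-k\bigr)v$. Then $\|V\|_p\le n^{1/p}/2$ and
\[
v_{\pi_t^+(j)}+v_{\pi_t^-(j)}=\bigl(\chi[j\le r]-r/n\bigr)v.
\]
We also have $\sum_jb(t,j)(\chi[j\le r]-r/n)=B(t,r)$. Adding \eqref{eq:grad} for $Z^+$ and for $Z^-$ thus yields $|\sum_tB(t,r(t))a(t)^\top v|\le n^{1/p}$, as required.

In general, $B(t,\cdot)$ is affine between consecutive integers, so
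\[
B(t,r(t))=\int_0^1B(t,\lfloor r(t)+s\rfloor)\dd s.
\]
For $0\le s<1$, the integer case applies to $t\mapsto\lfloor r(t)+s\rfloor$.
\end{proof}

\subsection{A Lower Bound for Every Linear Readout}

\begin{theorem}\label{thm:main}
Let $n,d\ge2$ and $1\le p\le\infty$. For every $A\in\R^{d\times D}$ and every linear map $L$ from $\R^{n\times D}$ into a normed space,
\[
\kappa_p(\beta_{A,L})\ge\frac{n^{1-1/p}}{20}.
\]
\end{theorem}

\begin{proof}
Distortion is at least one, so we may assume $n\ge20$. Put $m_1=\lfloor(n-2)/2\rfloor$ and $m_2=\lceil(n-2)/2\rceil$. Then
\begin{equation}\label{eq:m}
\frac1{m_1}+\frac1{m_2}\le\frac{4(n-2)}{(n-1)(n-3)}\le\frac{9}{2n}.
\end{equation}
Let $z:[1,n-1]\to\R^2$ traverse the tent with vertices $(-1,0)$, $(0,1)$, $(1,0)$, with velocity $w_1=(1,1)/m_1$ on $J_1=[1,m_1+1]$ and velocity $w_2=(1,-1)/m_2$ on $J_2=[m_1+1,n-1]$. For $\xi\in[0,1]$, let $X_\xi$ have rows
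\[
z(1),\ z(2),\ \dots,\ z(n-1),\ (\xi,0).
\]
All rows of $X_1$ lie on the tent, whereas $X_0$ has a row at the origin. Hence $\dist_p(X_0,X_1)\ge1/\sqrt2$.

Let $f$ be a $T$-functional with $\Lip_p(f)\le1$, and let $0\le\xi<1$. The function $s\mapsto a(t)^\top z(s)$ runs linearly from $-1$ to $t$ and then linearly from $t$ to $1$. It therefore equals $\xi$ at exactly one parameter $s(t,\xi)$, is smaller than $\xi$ before it, and is larger after it. The function $s(t,\xi)$ is increasing and piecewise linear in $\xi$. It is non-increasing in $t$, because the tent lies in the upper half-plane.

If $s(t,\xi)$ is not an integer, then the last row of $X_\xi$ has rank $\lceil s(t,\xi)\rceil$ in direction $a(t)$ and is tied with no other row. So, for all but finitely many $\xi$,
\[
\frac{\mathrm d}{\mathrm d\xi}f(X_\xi)=\sum_{t\in T}b\bigl(t,\lceil s(t,\xi)\rceil\bigr).
\]
We integrate this identity, split off $\bar b(t)$, and substitute $\xi=a(t)^\top z(s)$ in what remains. On $J_l$ we have $\mathrm d\xi=a(t)^\top w_l\dd s$. With $P_l$ denoting the nearest-point map from $\R$ onto $J_l$, the result is
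\begin{multline*}
f(X_\xi)-f(X_0)=\xi\sum_{t\in T}\bar b(t)\\
+\sum_{l=1}^2w_l^\top\sum_{t\in T}\Bigl(B\bigl(t,P_ls(t,\xi)\bigr)-B\bigl(t,P_ls(t,0)\bigr)\Bigr)a(t).
\end{multline*}
The four functions $P_ls(\cdot,\xi)$ and $P_ls(\cdot,0)$ are monotone, and $\sum_t\bar b(t)$ is the first coordinate of $\sum_t\bar b(t)a(t)$. We apply Lemma~\ref{lem:reversal}, let $\xi\to1$, and use \eqref{eq:m}:
\begin{equation}\label{eq:tent}
|f(X_1)-f(X_0)|\le n^{1/p-1}+2n^{1/p}(|w_1|+|w_2|)\le(1+9\sqrt2)\,n^{1/p-1}.
\end{equation}
Since $\sqrt2(1+9\sqrt2)<20$, Lemma~\ref{lem:reduce} finishes the proof.
\end{proof}

\begin{remark}
The first coordinate of the centroid, multiplied by $n^{1/p}$, is $1$-Lipschitz and differs by $n^{1/p-1}$ between $X_0$ and $X_1$. Thus \eqref{eq:tent} says that no linear combination of sorted projections separates these clouds more than $14$ times as well as their centroids do.
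\end{remark}

\section{Linear Readouts and the 1-Wasserstein Distance}\label{sec:one}

For $\dist_1$, the sum of the rows detects the motion of a single point without loss, so we need clouds that differ in many points. In this section $n\ge7$, $m:=\lfloor(n-1)/3\rfloor$, and $f$ is a $T$-functional with $\Lip_1(f)\le1$. We work with the ranks $m+1,\dots,2m+1$ and put
\[
c(t,j):=b(t,m+1+j)-b(t,m+1),\qquad 0\le j\le m.
\]
Note that $c(t,0)=0$. We partition $\R$ into \emph{blocks}: the interval $[-1,1]$, of \emph{scale} $1$, and the intervals $(\tau,2\tau]$ and $[-2\tau,-\tau)$, of scale $\tau=1,2,4,\dots$. For a function $r$ on a finite subset of $\R$, let $\Var(r)$ be the sum of its absolute increments between consecutive points.

\subsection{Prescribing the Rank of One Point}

\begin{lemma}\label{lem:path}
We have $|\sum_{t\in T}b(t,m+1)a(t)|\le1$. Moreover, for every block $I$ of scale $\tau$ and every $r:T\cap I\to\{0,\dots,m\}$,
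\[
\Bigl|\sum_{t\in T\cap I}c(t,r(t))\Bigr|\le\frac{10}{\tau}\Bigl(1+\frac{\Var(r)}m\Bigr).
\]
\end{lemma}

\begin{proof}
For $r:T\to\{0,\dots,m\}$, put $g(r)=\sum_{t\in T}b(t,m+1+r(t))a(t)$.

Suppose first that $\Var(r)\le m$. We build a cloud in which a row at the origin has rank $m+1+r(t)$ for every $t\in T$. At the smallest slope, this requires at least $m$ rows with negative projection and at least $n-1-2m\ge m$ rows with positive projection. For each unit increase of $r$, let a new one of the initially positive rows change sign at that step. For each unit decrease, do the same with an initially negative row. The remaining rows keep their signs. A small perturbation of the nonzero rows removes all ties. Applying \eqref{eq:grad} with only the row at the origin moving gives $|g(r)|\le1$. The case $r=0$ is the first assertion.

For general $r$, cover $T$ from left to right by maximal intervals on which the variation is at most $m$, with consecutive intervals sharing an endpoint in $T$. This is possible because each increment is at most $m$. Any two consecutive intervals have total variation greater than $m$, so their number $k$ is at most $1+2\Var(r)/m$. Let $r_i$ agree with $r$ on the $i$-th interval and be extended on each side by its value at the nearest endpoint. Then $g(r)$ equals $\sum_ig(r_i)$ minus $k-1$ values of $g$ at constant functions, one for each shared endpoint. Hence
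\[
|g(r)|\le2k-1\le1+4\Var(r)/m.
\]

Now let $r$ be defined on $T\cap I$, and let $I'\subset I$ be an interval. Restrict $r$ to $I'$ and extend it by zero to $T$, which adds at most $2m$ to its variation. Subtracting $g(0)$ gives
\[
\Bigl|\sum_{t\in T\cap I'}c(t,r(t))\,a(t)\Bigr|\le10+4\Var(r)/m.
\]
For $I=[-1,1]$, take the first coordinate. For the other blocks, the second coordinate bounds all partial sums of $t\,c(t,r(t))$. Abel summation with the monotone weights $1/|t|\le1/\tau$ then gives the claim.
\end{proof}

Switching back and forth between two rank functions gives a weighted version.

\begin{lemma}\label{lem:switch}
Let $I$ be a block of scale $\tau$, let $r,\tilde r:I\to\{0,\dots,m\}$ be monotone, and let $\gamma:I\to\R$ be piecewise linear. Then
\[
\Bigl|\sum_{t\in T\cap I}\gamma(t)\bigl(c(t,r(t))-c(t,\tilde r(t))\bigr)\Bigr|
\lesssim\frac1\tau\Bigl(\sup_I|\gamma|+\frac1m\int_I|\gamma'|\,|r-\tilde r|\dd t\Bigr).
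\]
\end{lemma}

\begin{proof}
Treating positive and negative parts separately, we may assume $\gamma\ge0$. For $\eta>0$, define $r_\eta$ on $T\cap I$ to be $r$ where $\gamma>\eta$ and $\tilde r$ elsewhere. The sum to be estimated equals
\[
\int_0^{\sup\gamma}\sum_{t\in T\cap I}\bigl(c(t,r_\eta(t))-c(t,\tilde r(t))\bigr)\dd\eta.
\]
For all but finitely many $\eta$, the level set $\gamma^{-1}(\eta)$ is finite and misses $T$. Whenever $r_\eta$ switches between $r$ and $\tilde r$ at two consecutive slopes, a point of this level set lies between them. Passing through that point and using the triangle inequality, we obtain
\[
\Var(r_\eta)\le2m+\sum_{t\in\gamma^{-1}(\eta)}|r(t)-\tilde r(t)|.
\]
By a change of variables on each linear piece of $\gamma$, the integral of the last sum over $\eta$ is $\int_I|\gamma'|\,|r-\tilde r|\dd t$. It remains to apply Lemma~\ref{lem:path} to $r_\eta$ and to $\tilde r$.
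\end{proof}

\subsection{Two Lattices in Perspective}

Let $\alpha=\sqrt2$. For $i\in[m]$, define
\[
u_i=1+\frac im,\qquad
x_i=\frac1{u_i}\bigl(\{i\alpha\},1\bigr),\qquad
y_i=\frac1{u_i}\bigl(\{i\alpha+\tfrac12\},1\bigr).
\]
These points are the images of two interlaced pieces of lattices under a projective map. That map turns families of parallel lines into pencils through points $(\xi,0)$. As a result, the half-plane discrepancy between the two sets has a bound that depends only on $\xi$, which is what Lemma~\ref{lem:switch} can exploit. Put $K_z(t,\xi)=\chi[a(t)^\top z<\xi]$ and
\[
H=\sum_{i=1}^m(K_{x_i}-K_{y_i}),\qquad
\widetilde H=\sum_{i=1}^m\frac{K_{x_i}-K_{y_i}}{u_i}.
\]

\begin{lemma}\label{lem:lattice}
For all $i,j\in[m]$ we have $|x_i-y_j|\gtrsim m^{-1/2}$. Also, $|\sum_i(x_i-y_i)|\lesssim\log^2m$. Finally, there is a continuous function $M\ge0$ such that, for all $t,\xi\in\R$ and $\Xi>0$,
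\[
|H(t,\xi)|+|\widetilde H(t,\xi)|\lesssim M(\xi),\qquad
\frac1\Xi\int_{-\Xi}^{\Xi}M(\xi)\dd\xi\lesssim\log^3m.
\]
\end{lemma}

\begin{proof}
If $k\ge1$ and $l$ is the integer nearest to $k\alpha$, then
\begin{equation}\label{eq:dioph}
\tn{k\alpha}=\frac{|2k^2-l^2|}{k\alpha+l}\ge\frac1{4k}.
\end{equation}
The map $(x,y)\mapsto(1/y,x/y)$ is Lipschitz on $[0,1]\times[\frac12,1]$. It sends $x_i$ to $(u_i,\{i\alpha\})$ and $y_j$ to $(u_j,\{j\alpha+\frac12\})$. These images are at distance $\frac12$ if $i=j$. If $k=|i-j|\ge1$, their distance is at least
\[
\max\bigl(k/m,\tn{k\alpha+\tfrac12}\bigr)\ge\max\bigl(k/m,\tfrac12\tn{2k\alpha}\bigr)\ge\frac1{4\sqrt m}.
\]
This proves the first assertion.

Let $\omega(x)=\{x\}-\{x+\frac12\}=\frac12-\chi[\{x\}<\frac12]$. The Erd\H os--Tur\'an inequality \cite[Chapter~1]{Mon}, applied to the arc $[0,\frac12)$, states that
\[
\Bigl|\sum_{j=1}^N\omega(\theta_j)\Bigr|\lesssim\frac Nm+\sum_{k=1}^m\frac1k\Bigl|\sum_{j=1}^Ne^{2\pi\mathrm ik\theta_j}\Bigr|
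\]
for real $\theta_1,\dots,\theta_N$. Summing geometric series, we get, for every interval $J\subset[m]$ and all real $\theta,x$,
\begin{equation}\label{eq:ET}
\Bigl|\sum_{i\in J}\omega(i\theta+x)\Bigr|\lesssim Q(\theta):=1+\sum_{k=1}^m\frac1k\min\bigl(m,\tn{k\theta}^{-1}\bigr).
\end{equation}
Set $M(\xi)=Q(\alpha)+Q(\alpha-\xi/m)$.

Fix $t,\xi$ and let $s_i=\xi u_i-t$. Then $K_{x_i}=\chi[\{i\alpha\}<s_i]$ and $K_{y_i}=\chi[\{i\alpha+\frac12\}<s_i]$. They agree unless $s_i\in[0,1]$, and this condition defines an interval of indices $i$. For $s\in[0,1]$ one has $\chi[\{x\}<s]=s+\{x-s\}-\{x\}$. On that interval of indices, therefore,
\[
K_{x_i}-K_{y_i}=\omega\bigl(i(\alpha-\xi/m)+t-\xi\bigr)-\omega(i\alpha).
\]
By \eqref{eq:ET}, all partial sums of $K_{x_i}-K_{y_i}$ are $O(M(\xi))$. This bounds $H$, and Abel summation with the decreasing weights $1/u_i\le1$ bounds $\widetilde H$. Similarly, $x_i-y_i=(\omega(i\alpha)/u_i,0)$ gives $|\sum_i(x_i-y_i)|\lesssim Q(\alpha)$.

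It remains to estimate $Q$. By \eqref{eq:dioph}, zero and the numbers $k\alpha$ with $2^l\le k<2^{l+1}$ are pairwise $2^{-l-3}$-separated modulo one. The sum of $\tn{k\alpha}^{-1}$ over this range is thus $O((l+1)2^l)$, and
\begin{equation}\label{eq:Q}
Q(\alpha)\le1+\sum_{k=1}^m\frac1{k\tn{k\alpha}}\lesssim\log^2m.
\end{equation}
Next, for $x\notin\mathbb Z$ and $w>0$,
\[
\frac1w\int_{-w}^w\min\bigl(m,\tn{x+s}^{-1}\bigr)\dd s\lesssim\frac{\log m}{\tn x}.
\]
Indeed, if $w\le\tn x/2$, the integrand is at most $2/\tn x$. Otherwise, we use that its integral over a period is $O(\log m)$, so that the left side is $O((1+1/w)\log m)$. Taking $x=k\alpha$ and $w=k\Xi/m$ and summing as in \eqref{eq:Q} proves the bound on the averages of $M$.
\end{proof}

\subsection{The Optimal Exponent}

\begin{theorem}\label{thm:one}
Let $n,d\ge2$ and $1\le p\le\infty$. For every $A\in\R^{d\times D}$ and every linear map $L$ from $\R^{n\times D}$ into a normed space,
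\[
\kappa_p(\beta_{A,L})\gtrsim\frac{n^{1/p-1/2}}{\log^5n}.
\]
\end{theorem}

\begin{proof}
We may assume $n\ge7$. Take $T$ from Lemma~\ref{lem:reduce} and put $R=3+\max_{t\in T}|t|$. Let $X$ consist of $x_1,\dots,x_m$, together with $m+1$ copies of $(-R,0)$ and $n-2m-1$ copies of $(R,0)$. Define $Y$ in the same way from the $y_i$. By Lemma~\ref{lem:lattice}, $\dist_p(X,Y)\gtrsim m^{1/p-1/2}$. Since $\Lip_1(f)\le\Lip_p(f)$, it suffices to prove
\begin{equation}\label{eq:goal}
|f(Y)-f(X)|\lesssim\log^5m\qquad\text{whenever }\Lip_1(f)\le1.
\end{equation}

\emph{Step 1: from sorted values to discrepancy.} For each $t\in T$, the points $x_i$ occupy the ranks $m+2,\dots,2m+1$ in $X$, and the $y_i$ do so in $Y$. Denote their sorted projections by $q_j(t)$ and $q_j'(t)$, $j\in[m]$. Then
\begin{multline*}
f(Y)-f(X)=\Bigl(\sum_{t\in T}b(t,m+1)a(t)\Bigr)^{\!\top}\sum_{i=1}^m(y_i-x_i)\\
+\sum_{t\in T}\sum_{j=1}^mc(t,j)\bigl(q_j'(t)-q_j(t)\bigr).
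\end{multline*}
The first term is $O(\log^2m)$ by Lemmas~\ref{lem:path} and~\ref{lem:lattice}. For the second, let $N=\sum_iK_{x_i}$ and $N'=\sum_iK_{y_i}$, so that $H=N-N'$. We have $q_j'-q_j=\int_\R(\chi[N\ge j]-\chi[N'\ge j])\dd\xi$. Consequently,
\begin{align*}
\sum_{j=1}^mc(t,j)(q_j'-q_j)
&=\int_\R\int_{N'}^{N}c(t,\lceil s\rceil)\dd s\dd\xi\\
&=\int_0^1\int_\R c\bigl(t,\lceil\lambda N+(1-\lambda)N'\rceil\bigr)H\dd\xi\dd\lambda.
\end{align*}
Fix $\lambda\in[0,1]$ and put $\rho=\lceil\lambda N+(1-\lambda)N'\rceil$. For a block $I$ of scale $\tau$, write
\[
\langle G\rangle:=\sum_{t\in T\cap I}\int_\R c(t,\rho(t,\xi))\,G(t,\xi)\dd\xi.
\]
We will show, uniformly in $\lambda$, that
\begin{equation}\label{eq:block}
|\langle H\rangle|\lesssim m/\tau\ \text{ for all }\tau,\qquad
|\langle H\rangle|\lesssim\log^4m\ \text{ for }\tau\le m.
\end{equation}
Summing over the blocks then proves \eqref{eq:goal}.

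We need two properties of $\rho$. It is non-increasing in $t$, because the $x_i$ and $y_i$ have positive second coordinates. Also, since $N$ and $N'$ are integer-valued, the increments between any two arguments satisfy
\begin{equation}\label{eq:rho}
|\Delta\rho|\le|\Delta N|+|\Delta N'|.
\end{equation}

\emph{Step 2: horizontal displacements.} For any $z\in\R^2$, each of the $2m$ indicators in $N$ and $N'$ is monotone along the line $t\mapsto(t,a(t)^\top z)$. By \eqref{eq:rho}, the variation of $\rho$ along this line is at most $2m$. Lemma~\ref{lem:path} therefore gives
\begin{equation}\label{eq:horizontal}
|\langle K_z-K_{z+(\delta,0)}\rangle|
=\Bigl|\int_0^\delta\sum_{t\in T\cap I}c\bigl(t,\rho(t,a(t)^\top z+s)\bigr)\dd s\Bigr|\le\frac{30|\delta|}\tau.
\end{equation}
Each $y_i-x_i$ is horizontal and has length at most $\frac12$, so the first bound in \eqref{eq:block} follows.

From now on let $\tau\le m$. Define $H_h(t,\xi)=\frac1h\int_0^hH(t,\xi+s)\dd s$, and let $h_0$ be the power of two in $(\frac1{2m},\frac1m]$. Since $K_z(t,\xi+s)=K_{z-(s,0)}(t,\xi)$, inequality \eqref{eq:horizontal} also gives $|\langle H-H_{h_0}\rangle|\lesssim1$. Moreover,
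\begin{equation}\label{eq:telescope}
H_{h_0}=H_\tau+\sum_{h=h_0,2h_0,\dots,\tau/2}(H_h-H_{2h}).
\end{equation}
There are $O(\log m)$ terms, so it remains to show that each contributes $O(\log^3m)$.

\emph{Step 3: a single scale.} Let $0<h\le\tau$ and put
\[
M_h(\xi)=M(\xi)+M(\xi+h)+\frac1h\int_0^hM(\xi+s)\dd s.
\]
For fixed $\xi$, the function $t\mapsto H_h(t,\xi)$ is piecewise linear. Because the second coordinate of both $x_i$ and $y_i$ is $1/u_i$, its derivative is $(\widetilde H(t,\xi)-\widetilde H(t,\xi+h))/h$ away from the breakpoints. Lemma~\ref{lem:lattice} gives
\begin{equation}\label{eq:smooth}
|H_h(t,\xi)|\lesssim M_h(\xi),\qquad|\partial_tH_h(t,\xi)|\lesssim M_h(\xi)/h.
\end{equation}
For $t\in I$, all projections of the $x_i$ and $y_i$ lie in $[-3\tau,3\tau]$. Hence $H_h(t,\xi)=0$ when $|\xi|>4\tau$.

The identity $H_{2h}(t,\xi)=\frac12(H_h(t,\xi)+H_h(t,\xi+h))$ and a shift in $\xi$ yield
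\[
\langle H_h-H_{2h}\rangle=\frac12\int_{-4\tau}^{4\tau}\sum_{t\in T\cap I}H_h(t,\xi)\Bigl(c(t,\rho(t,\xi))-c(t,\rho(t,\xi-h))\Bigr)\dd\xi.
\]
The projection of $x_i$, or of $y_i$, lies in $[\xi-h,\xi)$ for an interval of slopes $t$ of length $hu_i\le2h$. By \eqref{eq:rho},
\[
\int_\R|\rho(t,\xi)-\rho(t,\xi-h)|\dd t\le4mh.
\]
Apply Lemma~\ref{lem:switch} with $\gamma=H_h(\cdot,\xi)$, $r=\rho(\cdot,\xi)$ and $\tilde r=\rho(\cdot,\xi-h)$. With \eqref{eq:smooth} and Lemma~\ref{lem:lattice}, this gives
\[
|\langle H_h-H_{2h}\rangle|\lesssim\frac1\tau\int_{-4\tau}^{4\tau}M_h(\xi)\dd\xi\lesssim\log^3m.
\]
For the remaining term $H_\tau$ in \eqref{eq:telescope}, apply Lemma~\ref{lem:switch} with $\gamma=H_\tau(\cdot,\xi)$, $r=\rho(\cdot,\xi)$ and $\tilde r=0$. Here $c(t,0)=0$ and $\int_I|r-\tilde r|\dd t\le2m\tau$, so the same estimate results. This proves \eqref{eq:block}.
\end{proof}

For $p=1$ the exponent in Theorem~\ref{thm:one} cannot be raised. This follows from the known Fourier method of \cite{BG,Zig}, which we adapt to finite clouds in Appendix~\ref{app}.

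\begin{proposition}\label{prop:upper}
Give $\R^{n\times D}$ the norm that is the root mean square of the $\ell_1$ norms of the columns. For all $\varepsilon>0$ and $n,d\ge2$, there are $D$ and $A\in\R^{d\times D}$ with $\kappa_1(\beta_A)\lesssim_\varepsilon n^{1/2+\varepsilon}$.
\end{proposition}

\section{Networks with Sort Pooling}\label{sec:nets}

We now allow nonlinear processing before, between and after sorting steps. A \emph{state} is a pair $(Z,u)$, where the matrix $Z$ has one row of features for each of the $n$ points and $u$ is a vector of global features. The group $S_n$ permutes the rows of $Z$ and fixes $u$. A \emph{sorting network} $\Phi$ starts from $Z=X$ with $u$ empty, and applies finitely many layers of two kinds:
\begin{enumerate}
\item a \emph{sorting layer} appends the entries of $\beta_W(Z)$ to $u$, for some matrix $W$;
\item an \emph{equivariant layer} is any $S_n$-equivariant map between spaces of states.
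\end{enumerate}
The output is the final $u$, measured in any norm. The second kind includes perceptrons applied to each row or to $u$, sum pooling, broadcasting of $u$ to the rows, and self-attention. We call $\Phi$ \emph{regular at} $z\in\R^d$ if each equivariant layer is differentiable at the state it receives when the input is $\one z^\top$.

Differentiating at a cloud with repeated points is how \cite{AGARD,CIM} show that differentiable invariants are never bi-Lipschitz. In the presence of sorting layers, the same device leaves a linear readout.

\begin{theorem}\label{thm:nets}
Let $\Phi$ be a sorting network that is regular at some $z\in\R^d$. Then, on every neighborhood of $\one z^\top$, the distortion of $\Phi$ obeys the lower bounds of Theorems~\ref{thm:main} and~\ref{thm:one}. In particular, $\kappa_2(\Phi)\ge\sqrt n/20$.
\end{theorem}

\begin{proof}
Let $\mathcal S$ be the linear span of the functions $X\mapsto\sort{Xa}_j$, where $a\in\R^d$ and $j\in[n]$. We claim that, for each fixed $X$ and $\epsilon\downarrow0$, every state produced by the input $\one z^\top+\epsilon X$ has the form
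\[
Z=\one h^\top+\epsilon\bigl(XU+\one\lambda(X)^\top\bigr)+o(\epsilon),\qquad
u=u_0+\epsilon\mu(X)+o(\epsilon).
\]
Here $h,u_0,U$ do not depend on $X$, and the coordinates of $\lambda$ and $\mu$ lie in $\mathcal S$.

The initial state has this form. Sorting is Lipschitz and positively homogeneous, and it commutes with adding a constant to all entries. Hence
\[
\beta_W(Z)=\one h^\top W+\epsilon\bigl(\beta_{UW}(X)+\one\lambda(X)^\top W\bigr)+o(\epsilon),
\]
so sorting layers preserve the form.

An equivariant layer sends the $S_n$-fixed state $(\one h^\top,u_0)$ to an $S_n$-fixed state, and its derivative there is an equivariant linear map. The matrices commuting with all permutation matrices are spanned by the identity and $\one\one^\top$, and the fixed vectors are the multiples of $\one$ (cf.\ \cite{Zaheer}). The derivative therefore has the form
\[
(\dot Z,\dot u)\mapsto\bigl(\dot ZV+\one\,\ell_1(\dot Z^\top\one,\dot u)^\top,\ \ell_2(\dot Z^\top\one,\dot u)\bigr)
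\]
for a matrix $V$ and linear maps $\ell_1,\ell_2$. For $\dot Z=XU+\one\lambda(X)^\top$, the vector $\dot Z^\top\one=\beta_U(X)^\top\one+n\lambda(X)$ has coordinates in $\mathcal S$. This proves the claim.

For the last state, $\mu$ has finitely many coordinates, each in $\mathcal S$. Thus $\mu=\beta_{A,L}$ for some $A$ and $L$. Suppose that \eqref{eq:bilip} holds for $\Phi$ near $\one z^\top$. Apply it to $\one z^\top+\epsilon X$ and $\one z^\top+\epsilon Y$, divide by $\epsilon$, and let $\epsilon\downarrow0$. Then $\beta_{A,L}$ satisfies \eqref{eq:bilip} for all $X,Y$ with the same constants, and Theorems~\ref{thm:main} and~\ref{thm:one} apply.
\end{proof}

\begin{remark}[ReLU networks]
Suppose that the only nondifferentiable operations in the equivariant layers are ReLU units, each with its own bias, shared among the rows. Fix $z$ and all weights. On the input $\one z^\top$ all rows are equal, and the argument of a unit is its bias plus a function of earlier biases. By Fubini's theorem, for almost all biases none of these arguments is zero. The network is then regular at $z$.
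\end{remark}

\begin{remark}[Some hypothesis on the readout is needed]
Let $\beta_A$ separate orbits, so that it is bi-Lipschitz \cite{BHS}, and let $(Y_k)$ be a dense sequence of clouds. Then $\beta_A(X)\mapsto(\dist_p(X,Y_k)-\dist_p(0,Y_k))_k$ is a Lipschitz readout into $\ell_\infty$ for which the composite has distortion one. Note also that Theorem~\ref{thm:nets} uses arbitrarily small clouds. It makes no claim about data whose points are a fixed distance apart.
\end{remark}

\section{Conclusions}

The growth of order $\sqrt n$ found in \cite{DWTLB} persists under every linear readout, every choice of norm and every differentiable equivariant architecture built around the sorting step. For the $1$-Wasserstein distance, the best distortion in this class is $n^{1/2+o(1)}$ in every dimension $d\ge2$.

We have proved a matching upper bound only for $p=1$. For $1<p<2$ the better of our two exponents is below $1/2$, and we do not know whether this reflects the truth. It would also be interesting to know how large a ReLU readout with specially chosen biases must be in order to achieve distortion $o(\sqrt n)$.

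\appendix

\section{Proof of Proposition~\ref{prop:upper}}\label{app}

Let $S_{X,Y}(a)$ be the $\ell_1$ norm of $\sort{Xa}-\sort{Ya}$.

\emph{Step 1: fixed dimension.} We show that clouds in $\R^k$ satisfy
\begin{equation}\label{eq:fixed}
\dist_1(X,Y)\lesssim_k\sqrt n\,\log n\ \|S_{X,Y}\|_{L^2(S^{k-1})},
\end{equation}
where the sphere carries its uniform probability measure. Rescale so that $\dist_1(X,Y)=1$, and let $\nu=\sum_i(\delta_{x_i}-\delta_{y_i})$, where $x_i,y_i$ now denote the rows of $X,Y$. Every matching also costs at least $1$ in the metric $\min(|x-y|,1)$. By Kantorovich duality, there is a $1$-Lipschitz $\phi:\R^k\to[-1,1]$ with $\int\phi\dd\nu\ge1$.

Let $\eta$ be a smooth probability density supported in the unit ball, and let $\eta_l(x)=2^{lk}\eta(2^lx)$. Put $\psi_0=\phi*\eta_0$ and $\psi_l=\phi*(\eta_l-\eta_{l-1})$ for $l\ge1$. Since $|\phi-\phi*\eta_l|\le2^{-l}$,
\begin{equation}\label{eq:scales}
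\sum_{l=0}^{\lceil\log_2(4n)\rceil}\int\psi_l\dd\nu\ge\frac12.
\end{equation}
Derivatives of $\psi_l$ of order $j\le k+1$ are $O_k(2^{l(j-1)})$. For $l=0$ this follows from $|\phi|\le1$, and for $l\ge1$ it holds because $\phi$ is Lipschitz and the kernel has mean zero.

Let $\zeta_l$ be the convolution of $\eta_l$ with the indicator of the closed $2^{-l}$-neighborhood of the $2n$ rows. It equals one at each row. The function $g_l(x)=2^l(\zeta_l\psi_l)(2^{-l}x)$ has derivatives $O_k(1)$ up to order $k+1$, and its support has volume $O_k(n)$. Its Sobolev norm thus satisfies $\|g_l\|_{H^{k+1}}\lesssim_k\sqrt n$. Matching projections in sorted order shows that $|\hat\nu(w)|\le|w|\,S_{X,Y}(w/|w|)$. Fourier inversion and the Cauchy--Schwarz inequality now give
\begin{align*}
\Bigl|\int\psi_l\dd\nu\Bigr|=2^{-l}\Bigl|\int g_l(2^lx)\dd\nu(x)\Bigr|
&\lesssim_k\int|\hat g_l(w)|\,|w|\,S_{X,Y}(w/|w|)\dd w\\
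&\lesssim_k\|g_l\|_{H^{k+1}}\|S_{X,Y}\|_{L^2(S^{k-1})},
\end{align*}
because $\int_0^\infty r^{k+1}(1+r^2)^{-k-1}\dd r<\infty$. With \eqref{eq:scales}, this proves \eqref{eq:fixed}.

\emph{Step 2: arbitrary dimension.} Let $X,Y\in\R^{n\times d}$ have $\dist_1(X,Y)=1$, and let $G\in\R^{d\times k}$ have independent standard normal entries. A standard Gaussian vector in $\R^k$ has length below $\delta$ with probability at most $\delta^k$. Take $\delta=(2n^2)^{-1/k}$. With probability at least $\frac12$, we have $|G^\top(x_i-y_j)|\ge\delta|x_i-y_j|$ for all $i,j$, and hence $\dist_1(XG,YG)\ge\delta$.

For each unit vector $\theta$, the vector $G\theta$ has the law of a standard Gaussian vector $a\in\R^d$. We apply \eqref{eq:fixed} to $XG,YG$, square, and take expectations. Choosing $k>\max(2,2/\varepsilon)$ gives
\begin{equation}\label{eq:gauss}
n^{-1/2-\varepsilon}\lesssim_\varepsilon\bigl(\mathbb E\,S_{X,Y}(a)^2\bigr)^{1/2}\le1.
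\end{equation}
The upper bound is Minkowski's inequality applied to $\sum_i|a^\top(x_i-y_{\sigma(i)})|\ge S_{X,Y}(a)$, for an optimal matching $\sigma$.

\emph{Step 3: finitely many directions.} The functions $S_{X,Y}^2$ with $\dist_1(X,Y)=1$ depend continuously on $(X,Y)$ and have the integrable envelope $|a|^2$. Their subgraphs form a semialgebraic family, which has finite VC dimension. For such a class, empirical means converge to expectations uniformly, almost surely \cite[Theorems~2.4.3 and~2.6.7]{VW}. So for large $D$ there are $a_1,\dots,a_D$ for which \eqref{eq:gauss} holds for all these pairs, up to a factor of two on each side, with the expectation replaced by the average over $a_1,\dots,a_D$. By homogeneity, this proves the proposition. \qed

\end{document}
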